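# Generic failure of essential strict convexity in separable nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Borwein and Vanderwerff showed that a Banach space is reflexive exactly when its coercive lower semicontinuous strictly convex functions are all essentially strictly convex. Their counterexample exhibits failure at one point. We ask how large the set of failure can be. On every separable nonreflexive space we construct a coercive, Lipschitz, Gâteaux differentiable, strictly convex function for which this set contains a dense open set, and a strongly convex one for which it is residual. For such functions the set is never the whole space, and in the strongly convex case it has no interior. Without differentiability it can be the whole space, provided the separable space contains a direct sum of two nonreflexive subspaces. The construction also shows that a separable space is reflexive if and only if each equivalent strongly convex norm has a point of local uniform convexity.

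Key words: Essentially strictly convex function, Legendre function, reflexivity, Kadec property, strongly exposed point.

2020 Mathematics Subject Classification: Primary 52A41; Secondary 46B03, 46B10, 46B20.

## 1 Introduction and preliminary results

Throughout, $X$ is a nonzero real Banach space and $f:X\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, with subdifferential $\partial f$ and conjugate $f^*$. We call $f$ *coercive* if $f\ge c\|\cdot\|-C$ for some $c>0$ and $C\in\mathbb R$, and *cofinite* if $f^*$ is finite everywhere. A functional $\phi$ *strongly exposes* $f$ at $x$ if all minimizing sequences of $f-\phi$ converge to $x$. The function is *locally uniformly convex at* $x$ if
$$\frac{f(x)+f(x_k)}2-f\Big(\frac{x+x_k}2\Big)\to0$$
forces $x_k\to x$.

We call $x$ a *Kadec point* of $f$ if every net with $x_\alpha\to x$ weakly and $f(x_\alpha)\to f(x)$ converges in norm. A continuous strictly convex function is *strongly convex* if all points are Kadec points, and a norm is strongly convex if its square is. This implies the sequential condition of the same name in [4]. Standard facts about convex functions and Banach spaces can be found in [3, 7, 9]. The following notions come from [1].

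**Definition 1.1.** The function $f$ is

(a) *essentially strictly convex* if it is strictly convex on the convex subsets of $\operatorname{dom}\partial f$, and $(\partial f)^{-1}$ is locally bounded on its domain;

(b) *Legendre* if, in addition, $\partial f$ is single-valued and locally bounded on its domain.

For coercive strictly convex functions, the local boundedness in (a) is a matter of reflexivity.

**Theorem 1.2** (Theorem 2.5 of [4])**.** *The coercive proper lower semicontinuous strictly convex functions on $X$ are all essentially strictly convex if and only if $X$ is reflexive.*

On a nonreflexive space, the proof in [4] produces one subgradient, at one point, near which $(\partial f)^{-1}$ is unbounded. This leaves room for a version of the positive statement that holds at most points. To discuss that possibility we localize the definition.

**Definition 1.3.** A point $x\in\operatorname{dom}\partial f$ is *singular* if $(\partial f)^{-1}$ fails to be locally bounded at some $\phi\in\partial f(x)$. Otherwise it is *regular*.

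Thus a strictly convex function is essentially strictly convex precisely when it has no singular points. We show that no generic version of Theorem 1.2 survives on any separable nonreflexive space, even for Lipschitz, Gâteaux differentiable, strongly convex functions (Theorem 2.4). We then prove lower bounds for the regular set of a continuous, coercive, Gâteaux differentiable, strictly convex function (Theorem 2.5). Two further constructions show the need for hypotheses in those bounds (Theorems 2.6 and 2.7). Finally, we show that the equivalence between strong convexity and strong exposedness in [4, Theorem 2.1] also fails generically on every separable nonreflexive space (Theorem 2.8).

We know of no earlier study of the size of the singular set. The closest results concern norms. Troyanski [16] gave a strongly convex norm on $\ell_1$ that is not locally uniformly convex. De Bernardi and Somaglia [6] exhibited a supporting functional of that norm which does not strongly expose. They also constructed, on each infinite-dimensional separable space, a Gâteaux differentiable strongly convex norm that is not locally uniformly convex. Strictly convex norms with no point of local uniform convexity are known on separable spaces containing $c_0$ [13], and a Gâteaux differentiable one is known on $\ell_1$ [5, Example 3.10].

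Several of our ingredients are borrowed. Lemma 2.1 is a variant of James's triangular sequences [11]. Norms that are locally polyhedral on a dense open set come from Partington's renorming [15], as used in [5, Theorem 3.9]. Segments of the bidual that meet $X$ only once are familiar from the theory of unpreserved extreme points [10]. Summing translates to gain rotundity is a device of Odell and Schlumprecht [14]. Theorems 2.5(b) and 2.6 parallel the results on antiproximinal bodies in [2] and [8].

We detect singular points by the following essentially standard criterion.

**Proposition 1.4.** *For $\phi\in\partial f(x)$ the following are equivalent:*

*(i) $(\partial f)^{-1}$ is locally bounded at $\phi$;*

*(ii) $f-\phi$ is coercive;*

*(iii) $\phi\in\operatorname{int}\operatorname{dom}f^*$.*

*In particular, $x$ is singular if there are $\phi\in\partial f(x)$ and vectors $w_k$ with $\inf_k\|w_k\|>0$ such that*
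$$\limsup_{k\to\infty}\,(f-\phi)(x+tw_k)\le(f-\phi)(x)\quad\text{for all }t>0.\tag{1.1}$$

*Proof.* The equivalence of (ii) and (iii) is the Moreau–Rockafellar theorem [3, Theorem 4.4.10].

(ii) $\Rightarrow$ (i): Suppose $f-\phi\ge c\|\cdot\|-C$. If $\psi\in\partial f(z)$ and $\|\psi-\phi\|\le c/2$, then
$$\tfrac c2\|z\|-C\le(f-\psi)(z)\le(f-\psi)(x)\le(f-\phi)(x)+\tfrac c2\|x\|.$$

(i) $\Rightarrow$ (ii): If $f-\phi$ is not coercive, there are $z_n$ with $\|z_n\|\to\infty$ and $(f-\phi)(z_n)\le\inf(f-\phi)+1$. The Brøndsted–Rockafellar theorem gives $z_n'$ and $\phi_n\in\partial f(z_n')$ with $\|z_n'-z_n\|\le\|z_n\|/2$ and $\|\phi_n-\phi\|\le2/\|z_n\|$. So (i) fails.

Lastly, (1.1) is incompatible with (ii) when $t$ is large. □

Recall that $x$ is a *point of continuity* of a set $E$ if the identity map of $E$ is weak-to-norm continuous at $x$. The space has the *convex point of continuity property* (CPCP) if each nonempty closed bounded convex set has such a point. The Radon–Nikodým property implies the CPCP.

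**Theorem 1.5** (Lin, Lin and Troyanski [12])**.** *Let $x$ be both an extreme point and a point of continuity of a closed bounded convex set $E$. Then for each $\epsilon>0$, the point $x$ lies outside the closed convex hull of $\{z\in E:\|z-x\|\ge\epsilon\}$.*

## 2 Strictly convex functions on nonreflexive Banach spaces

The main construction takes three steps. We first extract sequences from nonreflexivity, then use them to define a sublinear function, and finally average that function.

**Lemma 2.1.** *Let $Y$ be a nonreflexive closed subspace of a separable space $X$. There are $c>0$, vectors $v_k\in Y$ with $\|v_k\|\le2$, functionals $\zeta_i\in B_{X^*}$, and a weak\* null sequence $(\gamma_n)$ in $X^*$ such that*

*(a) $\sup_i\zeta_i(x)\ge c\|x\|$ for all $x\in X$;*

*(b) $\gamma_n(v_k)=1$ and $\zeta_n(v_k)=0$ for $n\le k$, while $|\gamma_n(v_k)|\le\frac12$ for $n>k$.*

*Proof.* Choose $\xi\in Y^{\perp\perp}\setminus X$ of norm one, and let $M:=B_{X^*}\cap\ker\xi$. Since $X$ is closed in $X^{**}$, there is $c>0$ with
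$$\sup_{\zeta\in M}\zeta(x)=\operatorname{dist}(x,\mathbb R\xi)\ge c\|x\|\quad(x\in X).$$
Bounded subsets of $X^*$ are weak\* metrizable and separable, so any weak\* dense sequence $(\zeta_i)$ in $M$ satisfies (a).

By separation, the weak\* closure of $M$ contains $cB_{X^*}$. Hence a functional $\gamma$ with $\xi(\gamma)=1$ is the weak\* limit of a sequence from $\ker\xi$. Subtracting this sequence from $\gamma$ gives a weak\* null sequence on which $\xi$ equals $1$. We select $(\gamma_n)$ from it, starting with its first term.

Given $\gamma_1,\dots,\gamma_k$, Helly's theorem in $Y$ provides $v_k\in Y$ with $\|v_k\|\le2$ that agrees with $\xi$ on $\gamma_1,\dots,\gamma_k,\zeta_1,\dots,\zeta_k$. Take for $\gamma_{k+1}$ a later term with $|\gamma_{k+1}(v_j)|\le\frac12$ for all $j\le k$. □

Note that $\|v_k\|\ge1/\|\gamma_1\|$. Define $T:X\to\ell_2$ and $\kappa:X\to\mathbb R$ by
$$Tx:=(2^{-i}\zeta_i(x))_{i\ge1},\qquad\kappa(x):=(1+\|Tx\|^2)^{1/2}.$$
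The operator $T$ is compact and injective, with $\|T\|\le1$. Thus $\kappa$ is strictly convex, $1$-Lipschitz and Fréchet differentiable. By (b), for all $x\in X$ and $t\in\mathbb R$,
$$Tv_k\to0,\qquad\kappa(x+tv_k)\to\kappa(x),\qquad\langle\kappa'(x),v_k\rangle\to0.\tag{2.1}$$

Now let $X$ be separable and nonreflexive, apply Lemma 2.1 with $Y=X$, and put
$$q(x):=\sup_{i\le n}\big(\gamma_n(x)+\tfrac14\zeta_i(x)\big),\qquad r(x):=\tfrac14\sup_i\zeta_i(x),\qquad\Omega:=\{x:q(x)>r(x)\}.$$
The first supremum runs over all pairs $(i,n)$ with $i\le n$. Both functions are sublinear and Lipschitz, so $\Omega$ is open and invariant under positive scalars. We write $q'(x;w)$ for the one-sided directional derivative.

**Lemma 2.2.** *(a) $q\ge r\ge\frac c4\|\cdot\|$, and $q(\pm v_k)\le1$ for all $k$.*

*(b) $q(x+tv_k)\to q(x)+t$ for all $x\in X$ and $t\ge0$.*

*(c) If $x\in\Omega$, then $q'(x;v_k)=1$ for all large $k$.*

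*(d) For each compact $K\subset X$, the set $\{x:x+K\subset\Omega\}$ is open and dense.*

*Proof.* (a) Fixing $i$ and letting $n\to\infty$ gives $q\ge r$. For $i\le n$, the number $\gamma_n(v_k)+\frac14\zeta_i(v_k)$ equals $1$ when $n\le k$, and has modulus at most $\frac12+\frac12$ when $n>k$.

(b) Let $q_m$ be the maximum of the defining functionals with $n\le m$. Then $q_m\uparrow q$, uniformly on compact sets by Dini's theorem. The computation in (a) shows that
$$q_m(x+tv_k)=q_m(x)+t\quad(k\ge m,\ t\in\mathbb R).\tag{2.2}$$
Therefore $q_k(x)+t\le q(x+tv_k)\le q(x)+t$ for $t\ge0$.

(c) Let $4\delta:=q(x)-r(x)$, and choose $m$ with $\gamma_n(x)<\delta$ for $n>m$. The defining functionals are uniformly bounded. So on some neighbourhood of $x$, those with $n>m$ stay below $r(x)+2\delta$, while $q$ stays above $r(x)+3\delta$. On that neighbourhood $q=q_m$, and (2.2) applies.

(d) The set is open because $K$ is compact. Fix $x$ and $t>0$, and choose $k$ with $q-q_k<t/2$ on $x+K$. Since $r(v_k)\le\frac12$, each $u\in x+K$ satisfies
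$$r(u+tv_k)\le q(u)+t/2<q_k(u)+t\le q(u+tv_k).$$
Thus $x+tv_k$ belongs to the set, and it lies within $2t$ of $x$. □

Fix unit vectors $e_i$ with dense linear span. Let $\theta_i$ be independent random variables, either all uniform on $[-1,1]$ or all standard Gaussian. Put
$$Z:=\sum_i2^{-i}\theta_ie_i,\qquad h(x):=\mathbb E\,q(x+Z).$$
The vector $Z$ is symmetric and $\mathbb E\|Z\|<\infty$. The set $K:=\{\sum_i2^{-i}a_ie_i:|a_i|\le i\}$ is compact, convex and symmetric. In the uniform case $Z\in K$. In the Gaussian case the Borel–Cantelli lemma shows that $Z$ lies almost surely in the linear subspace $\bigcup_m mK$. By Lemma 2.2(d) and Baire's theorem,
$$O:=\{x:x+K\subset\Omega\}\quad\text{and}\quad G:=\bigcap_m\{x:x+mK\subset\Omega\}$$
are respectively a dense open set and a dense $G_\delta$ set.

**Lemma 2.3.** *(a) The function $h$ is convex, Lipschitz and Gâteaux differentiable, and $h\ge q$.*

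*(b) $h(x+tv_k)\to h(x)+t$ for all $x\in X$ and $t\ge0$.*

*(c) If $x+Z\in\Omega$ almost surely, then $\langle h'(x),v_k\rangle\to1$.*

*(d) In the Gaussian case every point is a Kadec point of $h$.*

*Proof.* Convexity and the Lipschitz property pass from $q$ to $h$, and the symmetry of $Z$ gives $h\ge q$. By dominated convergence,
$$h'(x;w)=\mathbb E\,q'(x+Z;w).$$
With the other variables fixed, $q(x+Z)$ is a convex function of $\theta_i$, and so is differentiable outside a countable set. As $\theta_i$ has no atoms, $h'(x;e_i)+h'(x;-e_i)=0$. The directions with this property form a closed subspace, which must be $X$. This proves (a). Parts (b) and (c) follow from Lemma 2.2(b) and (c) by dominated convergence.

(d) Suppose $x_\alpha\to x$ weakly and $h(x_\alpha)\to h(x)$. Fix $\epsilon>0$ and let $A$ be the event $\|x+Z\|<\epsilon$. Then $\mathbb P(A)>0$. Indeed, for large $n$ the first $n$ terms of $Z$ sum to within $\epsilon/2$ of $-x$ with positive probability. Independently, the remaining sum has norm less than $\epsilon/2$ with positive probability.

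The functions $h_A(z):=\mathbb E[q(z+Z)1_A]$ and $h-h_A$ are convex and continuous, hence weakly lower semicontinuous. It follows that $h_A(x_\alpha)\to h_A(x)$. If $L$ is a Lipschitz constant for $q$, then
$$h_A(x)\le L\epsilon\,\mathbb P(A)\quad\text{and}\quad h_A(x_\alpha)\ge\big(q(x_\alpha-x)-L\epsilon\big)\mathbb P(A).$$
So $\limsup_\alpha q(x_\alpha-x)\le2L\epsilon$. Since $\epsilon$ was arbitrary, Lemma 2.2(a) gives $\|x_\alpha-x\|\to0$. □

We can now prove the main theorem.

**Theorem 2.4** (Generic failure)**.** *For a separable Banach space $X$ the following are equivalent:*

*(i) $X$ is not reflexive;*

*(ii) some coercive, Lipschitz, Gâteaux differentiable, strictly convex function on $X$ is singular at every point of a dense open set;*

*(iii) some coercive, Lipschitz, Gâteaux differentiable, strongly convex function on $X$ is singular at every point of a dense $G_\delta$ set.*

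*The functions in (ii) and (iii) can be chosen to be locally uniformly convex at no point.*

*Proof.* Each of (ii) and (iii) implies (i) by Theorem 1.2. Assume (i) and let
$$f:=h+\kappa.$$
This function is coercive, Lipschitz, Gâteaux differentiable and strictly convex. By Lemma 2.3(b) and (2.1),
$$f(x+tv_k)\to f(x)+t\quad(x\in X,\ t\ge0).\tag{2.3}$$
Taking $x_k:=x+2v_k$ shows that $f$ is not locally uniformly convex at $x$.

Suppose $x+Z\in\Omega$ almost surely, and let $\phi:=f'(x)$. Lemma 2.3(c) and (2.1) give $\phi(v_k)\to1$. Together with (2.3) this yields (1.1), so $x$ is singular.

In the uniform case this applies to every $x\in O$, which proves (ii). In the Gaussian case it applies to every $x\in G$. Moreover, if $x_\alpha\to x$ weakly and $f(x_\alpha)\to f(x)$, then $h(x_\alpha)\to h(x)$, because $h$ and $\kappa$ are both weakly lower semicontinuous. Lemma 2.3(d) now shows that $f$ is strongly convex, which proves (iii). □

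**Remark 1** The equivalences extend to weakly compactly generated spaces. If such a space is nonreflexive, it has a bounded projection $P$ onto a separable nonreflexive subspace. It also has an equivalent norm that is both locally uniformly convex and Gâteaux differentiable [7]. With this norm and with $f$ constructed on $PX$, use $x\mapsto f(Px)+(1+\|x-Px\|^2)^{1/2}$. It is singular at $x$ whenever $f$ is singular at $Px$. □

Next we show that some regular points always remain.

**Theorem 2.5** (Lower bounds for the regular set)**.** *Let $X$ be any Banach space, and let $f:X\to\mathbb R$ be continuous, coercive, Gâteaux differentiable and strictly convex. Write $R$ for its set of regular points.*

*(a) The norm closure of $R$ contains every Kadec point of $f$. In particular, $R$ is dense if $f$ is strongly convex.*

*(b) If $X$ has the CPCP, then $R$ is weakly dense.*

*(c) No weakly compact set contains $R$. In particular, $R\ne\emptyset$.*

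*(d) If $f$ is Fréchet differentiable, then $R$ is open.*

*Proof.* Let $U:=\operatorname{int}\operatorname{dom}f^*$, which contains $0$ by coercivity. By Proposition 1.4, $R=\{x:f'(x)\in U\}$. By the Brøndsted–Rockafellar theorem, $f'(R)$ is dense in $U$.

(a) Let $x$ be a Kadec point, and consider the closed bounded convex set
$$E:=\{(z,t):f(z)\le t\le f(x)+1\}.$$
Strict convexity makes $(x,f(x))$ an extreme point of $E$. It is also a point of continuity. Indeed, if $(z_\alpha,t_\alpha)\to(x,f(x))$ weakly in $E$, then $f(z_\alpha)\to f(x)$ by weak lower semicontinuity.

Take $\epsilon\in(0,1)$ so small that $f\le f(x)+1$ on $x+\epsilon B_X$. Theorem 1.5 and separation give $\psi\in X^*$, $\beta\in\mathbb R$ and $\delta>0$ such that
$$\psi(z)-\beta t\le\psi(x)-\beta f(x)-\delta$$
whenever $(z,t)\in E$ and $\|z-x\|+|t-f(x)|\ge\epsilon$. The point $(x,f(x)+1)$ shows that $\beta>0$.

Put $\phi:=\psi/\beta$ and $\eta:=\delta/(\beta\epsilon)$. Then
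$$(f-\phi)(z)\ge(f-\phi)(x)+\eta\|z-x\|\tag{2.4}$$
holds when $\|z-x\|=\epsilon$, and by convexity when $\|z-x\|\ge\epsilon$. Hence $f-\phi$ is coercive and $\phi\in U$. Choose $z\in R$ with $\|f'(z)-\phi\|<\eta$. Since $z$ minimizes $f-f'(z)$, inequality (2.4) cannot hold at $z$. Thus $\|z-x\|<\epsilon$.

(b) Let $V$ be weakly open and $x_0\in V$. Choose $\phi_1,\dots,\phi_m\in X^*$ so that the convex function
$$\rho(z):=\max\{f(z)-f(x_0),\,|\phi_1(z-x_0)|,\dots,|\phi_m(z-x_0)|\}$$
has $C:=\{\rho\le1\}\subset V$. The set $C$ is closed, bounded and convex, so it has a point of continuity $x$.

Suppose $x_\alpha\to x$ weakly and $f(x_\alpha)\to f(x)$. Then $\lambda_\alpha:=1/\max\{1,\rho(x_\alpha)\}\to1$. The points $x_0+\lambda_\alpha(x_\alpha-x_0)$ lie in $C$ and converge weakly to $x$, so they converge in norm. Hence $x_\alpha\to x$ in norm. Thus $V$ contains a Kadec point, and it meets $R$ by (a).

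(c) Suppose $R\subset C$ with $C$ weakly compact. The function $H(\phi):=\max_{z\in C}(\phi(z)-f(z))$ is Lipschitz and agrees with $f^*$ on $f'(R)$. By continuity it agrees with $f^*$ on $U$.

Given $x\in X$, put $\phi:=f'(x)$. Then $\lambda\phi\in U$ for $0\le\lambda<1$, and so
$$f^*(\phi)\le\liminf_{\lambda\uparrow1}f^*(\lambda\phi)=H(\phi).$$
Therefore some point of $C$ minimizes $f-\phi$. By strict convexity that point is $x$. This gives $C=X$, which is absurd.

(d) In this case $f'$ is norm-to-norm continuous. □

Consequently, the two examples in Theorem 2.4 cannot be merged: no function as in (iii) is singular on a nonempty open set. Nor can either example be made Fréchet differentiable.

**Remark 2** The regular set can be a countable union of compact sets. On $\ell_1$ let $f(x):=\sum_n(x_n^2+4^{-n})^{1/2}$. This function satisfies the hypotheses of Theorem 2.5, and $\operatorname{dom}f^*=B_{\ell_\infty}$. Since $f'(x)_n=x_n(x_n^2+4^{-n})^{-1/2}$, a point is regular exactly when $\sup_n2^n|x_n|<\infty$. □

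The next example shows that the CPCP cannot be omitted from Theorem 2.5(b), and that "weakly compact" cannot be replaced by "bounded" in (c).

**Theorem 2.6** (Spaces containing $c_0$)**.** *Let $X$ be separable and contain an isomorphic copy of $c_0$, and let $\epsilon>0$. There is a coercive, Lipschitz, Gâteaux differentiable, strictly convex function on $X$ that is singular at every point outside $\epsilon B_X$.*

*Proof.* By dilation, it suffices to make the regular set bounded. By Sobczyk's theorem we may write $X=c_0\oplus W$.

Let $Du:=(2^{-n}u_n)$ and norm $c_0$ by $|u|:=\|u\|_\infty+\|Du\|_2$. The bidual norm on $\ell_\infty$ is given by the same formula, so it is strictly convex. Hence the duality map $j:=\partial(\frac12|\cdot|_*^2)$ from $\ell_1$ to $\ell_\infty$ is single-valued.

If $u=j(\phi)$ is a nonzero element of $c_0$, then
$$\phi\in|u|\Big(\partial\|\cdot\|_\infty(u)+\frac{D^2u}{\|Du\|_2}\Big).$$
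The elements of $\partial\|\cdot\|_\infty(u)$ are finitely supported. So $j(\phi)\in c_0$ always implies $\phi_n=O(2^{-n})$. With $\phi_0:=(n^{-2})$ we conclude that
$$j(\phi)\text{ and }j(\phi-\phi_0)\text{ never both belong to }c_0.\tag{2.5}$$

Give $W$ an equivalent strictly convex norm, with duality map $j_W$ from $W^*$ to $W^{**}$. Norm $X$ by $|(u,w)|^2:=|u|^2+|w|^2$, and let $B$ be the dual unit ball. With unit vectors $e_i$ spanning a dense subspace of $X$, and $\psi_0:=(\phi_0,0)$, define
$$\Gamma(\psi):=\tfrac12|\psi-\psi_0|_*^2+\tfrac12\sum_i4^{-i}\psi(e_i)^2,\qquad f(x):=\max_{\psi\in B}\big(\psi(x)-\Gamma(\psi)\big).$$
The function $\Gamma$ is weak\* lower semicontinuous, strictly convex, and bounded on $B$. So $f$ is Lipschitz and coercive, and $f^*$ equals $\Gamma$ on $B$ and $+\infty$ elsewhere. The maximizer is unique, so $f$ is Gâteaux differentiable.

Let $\psi=(\phi,\omega)=f'(x)$, and write
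$$x-\sum_i4^{-i}\psi(e_i)e_i=(u,w)\in c_0\oplus W.$$
Since $x\in\partial f^*(\psi)$, the sum rule gives $t\ge0$, with $t=0$ when $|\psi|_*<1$, such that
$$u=j(\phi-\phi_0)+t\,j(\phi),\qquad w\in(1+t)\,j_W(\omega).\tag{2.6}$$
If $x$ is regular then $|\psi|_*<1$ by Proposition 1.4, and (2.6) bounds $x$ by a constant.

It remains to prove strict convexity, for which it suffices that $f'$ be injective. Suppose also $f'(\tilde x)=\psi$, with corresponding data $\tilde u,\tilde w,\tilde t$. If $t\ne\tilde t$, then $j(\phi)=(u-\tilde u)/(t-\tilde t)\in c_0$. Then $j(\phi-\phi_0)\in c_0$ as well, contrary to (2.5). Hence $t=\tilde t$ and $u=\tilde u$. Since $W$ is strictly convex, $j_W(\omega)$ contains at most one point of $W$. So $w=\tilde w$ and $x=\tilde x$. □

Without differentiability, there may be no regular point at all.

**Theorem 2.7** (Failure at every point)**.**

*(a) On every nonreflexive Banach space there is a coercive proper lower semicontinuous strictly convex function that is singular at each point of its domain.*

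*(b) Suppose $X$ is separable and has nonreflexive closed subspaces $Y_1,Y_2$ such that $Y_1\cap Y_2=\{0\}$ and $Y_1+Y_2$ is closed. Then some coercive, Lipschitz, strictly convex function on $X$ is singular at every point of $X$.*

*Proof.* (a) Choose a separable nonreflexive closed subspace $Y$, and apply Lemma 2.1 within $Y$. The closed convex cone $C:=\{x\in Y:\|x\|\le2\gamma_1(x)\}$ contains every $v_k$. Let $f:=\gamma_1+\kappa$ on $C$ and $f:=+\infty$ elsewhere. This function is coercive, lower semicontinuous and strictly convex. For $x\in C$, any continuous linear extension of $\gamma_1+\kappa'(x)$ to $X$ lies in $\partial f(x)$. By (2.1) it satisfies (1.1) with $w_k=v_k$.

(b) For $j=1,2$, Lemma 2.1 applied to $Y_j$ gives vectors $v_k^j\in Y_j$, a function $\kappa_j$ satisfying (2.1) along them, and a functional $\lambda_j$ with $\lambda_j(v_k^j)=1$ for all $k$. Because $Y_1\oplus Y_2$ is a topological direct sum, we may redefine $\lambda_j$ off $Y_j$ so that it vanishes on $Y_{3-j}$. For the same reason, the functions $d_j:=\operatorname{dist}(\cdot,Y_j)$ have a coercive sum. Put
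$$f_j:=|\lambda_j|+\tfrac14(d_j+\kappa_j),\qquad f:=\max\{f_1,f_2\}.$$
Then $f$ is coercive, Lipschitz and strictly convex.

Given $x$, choose $j$ with $f(x)=f_j(x)$, a sign $s$ with $s\lambda_j(x)=|\lambda_j(x)|$, and $\psi\in\partial d_j(x)$. Then
$$\phi:=s\lambda_j+\tfrac14(\psi+\kappa_j'(x))\in\partial f_j(x)\subset\partial f(x).$$
Let $w_k:=sv_k^j$. Since $\psi$ vanishes on $Y_j$, (2.1) gives $\phi(w_k)\to1$ and $f_j(x+tw_k)\to f(x)+t$ for $t>0$. Also $\lambda_{3-j}(w_k)=0$ and $\|w_k\|\le2$, while $d_{3-j}$ and $\kappa_{3-j}$ are $1$-Lipschitz. Therefore $f_{3-j}(x+tw_k)\le f(x)+t$. So (1.1) holds and $x$ is singular. □

Part (b) applies to every separable space containing $c_0$ or $\ell_1$, and to the square of every separable nonreflexive space.

**Remark 3** As noted in [4, Remark 4], a continuous coercive strictly convex function can exist only if $X$ has an equivalent strictly convex norm. The counterexample in [4] is continuous only in the separable case. In fact, every nonreflexive space with a strictly convex norm carries a continuous one. By James's theorem there is a norm-one functional $\phi$ that does not attain its norm. Let
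$$f(x):=\|x\|+(\|x\|-\phi(x))^2.$$
If $f$ were affine on a nontrivial segment, that segment would lie on a ray from the origin and $\|\cdot\|-\phi$ would be constant on it. This is impossible, because $\|\cdot\|-\phi$ is positive away from the origin. Finally, (1.1) holds at $x=0$ for unit vectors $w_k$ with $\phi(w_k)\to1$. □

Cofinite functions have no singular points, but the construction still applies to them through strong exposedness. On a reflexive space, a continuous cofinite strongly convex function is strongly exposed at every point; this is [4, Theorem 2.1(b)] applied to the conjugate.

**Theorem 2.8** (Legendre functions)**.** *A separable Banach space is nonreflexive if and only if it carries a continuous, cofinite, strongly convex Legendre function that is strongly exposed only on a meagre set. This function can be chosen to be locally uniformly convex at no point other than the origin.*

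*Proof.* The result just quoted gives one implication. For the other, use the Gaussian vector $Z$ and define
$$\sigma(x):=\|Tx\|,\qquad P(x,s):=\mathbb E\,q(x+sZ),\qquad p(x):=P(x,\sigma(x))+\sigma(x).$$
The function $P$ is Lipschitz, sublinear, and even in $s$, so it is nondecreasing for $s\ge0$. It follows that $p$ is Lipschitz and sublinear, with $p\ge q$. Equality in $p(x+y)\le p(x)+p(y)$ forces equality for $\sigma$, so $x$ and $y$ then lie on a common ray. From Lemma 2.2 and (2.1),
$$p(x+tv_k)\to p(x)+t\quad(x\in X,\ t\ge0),\qquad\limsup_kp(-v_k)\le1.\tag{2.7}$$

For $s>0$ we have $P(x,s)=s\,h(x/s)$. As $h$ is Lipschitz and Gâteaux differentiable, the chain rule applies at $x\ne0$. With $y:=x/\sigma(x)$ it gives
$$p'(x)=h'(y)+\big(1+h(y)-\langle h'(y),y\rangle\big)\,\sigma'(x).$$
If $x\in G$, then $x\ne0$ and $x+\sigma(x)Z\in\Omega$ almost surely. Hence $y+Z\in\Omega$ almost surely. Lemma 2.3(c) and (2.1) give
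$$\langle p'(x),v_k\rangle\to1\quad(x\in G).\tag{2.8}$$

Every point is a Kadec point of $p$. This is clear at the origin. Suppose $x_\alpha\to x\ne0$ weakly and $p(x_\alpha)\to p(x)$. The net is eventually bounded and $T$ is compact, so $\sigma(x_\alpha)\to s:=\sigma(x)$. Thus $h(x_\alpha/s)\to h(x/s)$, and Lemma 2.3(d) applies.

Now $g:=\frac12p^2$ is continuous, cofinite, Gâteaux differentiable and strongly convex. It is Legendre by Proposition 1.4.

Fix $x\ne0$ and let $x_k:=p(x)v_k$. No subsequence of $(x_k)$ converges to $x$, because $Tx_k\to0\ne Tx$. By (2.7), both $p(x_k)$ and $p(\frac{x+x_k}2)$ tend to $p(x)$. So $g$ is not locally uniformly convex at $x$. If $x\in G$, then (2.8) also gives
$$(g-g'(x))(x_k)\to-\tfrac12p(x)^2=(g-g'(x))(x).$$
Thus $g'(x)$ does not strongly expose $g$ at $x$, and it is the only candidate. □

Smith's norm, discussed in [4, Remark 3], shows that a strongly convex norm need not be locally uniformly convex. We can now say exactly when, on a separable space, this can happen on the whole sphere.

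**Corollary 2.9.** *A separable Banach space is reflexive if and only if every equivalent strongly convex norm has a point of local uniform convexity on its unit sphere.*

*Proof.* Recall that such a point is a unit vector $x$ for which $\|x_k\|\to1$ and $\|x+x_k\|\to2$ force $x_k\to x$.

$\Rightarrow$: This is the standard argument behind [4, Theorem 2.3]. Let $x$ be a unit vector at which the norm is Fréchet differentiable, with derivative $\phi$. Given $(x_k)$ as above, choose norm-one functionals $\phi_k$ norming $x+x_k$. Šmulian's theorem gives $\phi_k\to\phi$, so $\phi(x_k)\to1$. Reflexivity and strict convexity yield $x_k\to x$ weakly, and hence in norm.

$\Leftarrow$: On a nonreflexive space let $N(x):=\max\{p(x),p(-x)\}$, with $p$ as in the preceding proof. This is an equivalent strictly convex norm. Suppose $N(x)=1$, and choose a sign $s$ with $p(sx)=1$. If $x_\alpha\to x$ weakly and $N(x_\alpha)\to1$, then $p(sx_\alpha)\to1$, so $x_\alpha\to x$ in norm. Thus $N$ is strongly convex. By (2.7), $N(sv_k)\to1$ and $N(x+sv_k)\to2$. But $sv_k\not\to x$, because $Tv_k\to0$. □

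## 3 Concluding comments

For separable spaces, Theorem 1.2 has no intermediate case in the sense of category. Either every coercive strictly convex continuous function is regular everywhere, or some Lipschitz, Gâteaux differentiable one is regular only on a nowhere dense set. Three finer questions are not settled here.

First, we do not know whether Theorem 2.7(b) holds on every separable nonreflexive space. The natural test case is James's space $J$. It has codimension one in its bidual, and so contains no direct sum of two nonreflexive subspaces. The theorem does apply to $J\oplus J$.

Second, Theorems 2.5(b) and 2.6 leave open whether weak density of the regular set, for all functions as in Theorem 2.5, characterizes the CPCP among separable spaces.

Third, a question of Russo recorded in [5, Problem 3.7] asks for strictly convex Gâteaux differentiable norms with no point of local uniform convexity. On every separable nonreflexive space, the gauge $p$ has these properties and the Kadec property as well, but it is not symmetric. The norm $N$ is symmetric but need not be smooth. Our construction therefore does not answer that question.
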